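# Fine Balance within a Caliper: a Tight Exponent under SETH, and the Complexity of Maximum Selection at Ratio Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hochbaum, Levin and Rao proved that it is NP-hard to decide whether two covariates can be finely balanced by a matching of total distance zero. They also showed that the question is solvable in randomized polynomial time when one covariate has a constant number of levels. We study the exponent of this polynomial. Let the first covariate be arbitrary, let the others have fixed numbers of levels $k_2,\dots,k_P$, and suppose that $r=\sum_{p\ge2}(k_p-1)\ge3$. For $N$ samples, we decide in randomized time $\tilde O(N^r)$ whether a finely balanced matching exists within a given caliper. Under the Strong Exponential Time Hypothesis (SETH), time $O(N^{r-\varepsilon})$ is impossible. For integer distances at most $\Delta$, we compute the minimum total distance in randomized time $\tilde O(\Delta N^{r+1})$. We also address the two questions those authors left open on maximum selection matching with two controls per treatment sample. This problem is NP-hard for one covariate. For constant numbers of covariates and levels and polynomially bounded integer distances, it is solvable in randomized polynomial time.

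## 1. Introduction

A matched observational study compares each treatment sample with one or more similar control samples. Requiring matched samples to agree on every nominal covariate usually discards too much data. Fine balance, proposed by Rosenbaum, Ross and Silber [18], asks only that each covariate have the same distribution in the two selected groups.

Let there be $n$ treatment samples and $n'$ control samples, and put $N=n+n'$. Covariate $p\in\{1,\dots,P\}$ has $k_p$ levels. Its $i$th level contains a set $L_{p,i}$ of $\ell_{p,i}$ treatment samples and a set $L'_{p,i}$ of $\ell'_{p,i}$ control samples. Every treatment–control pair has a nonnegative distance.

**Definition 1.1.** A set $S$ of treatment samples and a set $S'$ of control samples are *$\kappa$-finely balanced* if $|S'\cap L'_{p,i}|=\kappa|S\cap L_{p,i}|$ for all $p$ and $i$.

An *assignment* for $(S,S')$ gives $\kappa$ members of $S'$ to each member of $S$, using no control twice. We consider two problems from [10]. Each seeks a $\kappa$-finely balanced pair and an assignment of minimum total distance.

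- In *$\kappa$-fine-balance matching* ($\kappa$-BM), $S$ must be the whole treatment group.
- In *maximum selection $\kappa$-fine-balance matching* ($\kappa$-MSBM), $|S|$ must be maximum among all $\kappa$-finely balanced pairs.

The *caliper version* of either problem asks whether some feasible solution uses only distances at most a given bound. For the bound zero, it asks whether the optimal value is zero.

Throughout, $\omega<2.38$ is an exponent for which $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations. The notation $\tilde O$ hides polylogarithmic factors and constants that depend on the fixed parameters. Randomized algorithms have bounded error. SETH is understood to apply to randomized algorithms.

### 1.1. Related literature

For one covariate, $\kappa$-BM is a network flow problem [18]. Hochbaum, Levin and Rao [10] proved that it is NP-hard for two covariates. For $\kappa=1$, their reduction has distances in $\{0,1\}$ and asks whether the optimum is zero. When the second covariate has a constant number of levels and the distances are unary, they showed the problem equivalent to bipartite *exact matching*, which asks for a perfect matching with a prescribed number of red edges [17]. A randomized polynomial algorithm then follows from [16], with an exponent they did not specify.

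They also proved that one-covariate $\kappa$-MSBM is polynomial for $\kappa=1$ and NP-hard for $\kappa\ge3$. They left $\kappa=2$ open, both for one covariate and for constant numbers of levels.

Perfect matching with $r$ side constraints has a randomized pseudo-polynomial algorithm for fixed $r$ [2]. Lassota and Ligthart [15] extended this to generalized matching and proved W[1]-hardness in $r$, already on disjoint even cycles. For one counting constraint, the decision can be made in matrix multiplication time [19].

For $r$ counting constraints, the standard method evaluates the Tutte matrix on a grid and computes a univariate determinant at each point [13, 20]. This takes $\tilde O(N^{r+\omega-1})$ time, or $\tilde O(\Delta N^{r+\omega})$ with costs up to $\Delta$. The baby-step/giant-step method of Kaltofen and Villard [11] can reduce the overhead, but does not remove it.

On the deterministic side, recent preprints give a polynomial algorithm for bipartite exact matching [5] and a subexponential one for general graphs [9]. We use neither.

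### 1.2. Contributions

Our first theorem replaces the distinction between NP-hard and polynomial cases by an exponent. For the caliper version with $r\ge3$, the upper and lower bounds match.

**Theorem 1.2.** *Fix $\kappa\ge1$, $P\ge2$ and $k_2,\dots,k_P\ge2$, and let $r=\sum_{p=2}^P(k_p-1)$. The following hold for $\kappa$-BM with $k_1$ unrestricted.*

*(a) The caliper version can be decided in randomized time $\tilde O(N^{\max\{r,\omega\}})$.*

*(b) For integer distances in $[0,\Delta]$, $\Delta\ge1$, the optimal value can be computed in randomized time $\tilde O(\Delta N^{\max\{r,\omega\}+1})$.*

*(c) Assume SETH, and let $r\ge3$ and $\varepsilon>0$. No $O(N^{r-\varepsilon})$ time algorithm decides whether the optimal value is zero, even for distances in $\{0,1\}$.*

For two covariates, one of which has $k\ge4$ levels, the exponent of the caliper version is therefore exactly $k-1$ under SETH.

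Our second theorem concerns 2-MSBM. For a single covariate, call level $i$ *deficient* if $\ell'_{1,i}<2\ell_{1,i}$.

**Theorem 1.3.**

*(a) One-covariate 2-MSBM is NP-hard, even for distances in $\{0,1\}$.*

*(b) With one covariate and at most one deficient level, it is solvable in deterministic polynomial time.*

*(c) Fix $k\ge2$. With one covariate and at most $k$ deficient levels, statements (a)–(c) of Theorem 1.2 hold for 2-MSBM with $r=k-1$. The lower bound needs only $k$ levels in total. For polynomially bounded integer distances, this case is equivalent to exact matching in general graphs under deterministic polynomial time Turing reductions.*

*(d) For fixed numbers of covariates and levels, and integer distances in $[0,\Delta]$, 2-MSBM is solvable in randomized time polynomial in $N$ and $\Delta$.*

**Table 1.** Summary of results. Here $r\ge3$, and the $\tilde O$ bounds are randomized.

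| Problem | Earlier status | This paper |
|---|---|---|
| $\kappa$-BM, caliper version | $\tilde O(N^{r+\omega-1})$ by the standard method | $\tilde O(N^r)$, optimal exponent under SETH |
| $\kappa$-BM, optimal value | $\tilde O(\Delta N^{r+\omega})$ by the standard method | $\tilde O(\Delta N^{r+1})$ |
| 2-MSBM, one covariate | open | NP-hard |
| 2-MSBM, constant numbers of covariates and levels | open | randomized polynomial for unary distances |

The stated exponents are for the decision or the optimal value. Producing an assignment costs a further factor $\tilde O(N)$. For the total distance with constant $\Delta$, we locate the exponent only between $r$ and $r+1$. We do not settle 2-MSBM with constantly many levels and binary encoded distances.

The main step is to compute the Pfaffian of a randomly weighted Tutte matrix in $r$ variables. For $r\ge3$, we do so in time nearly linear in its number of possible coefficients. We use the block Krylov sequences of Coppersmith, Villard and Kaltofen [3, 21, 11]. Instead of fixing one block size, we repeatedly halve it while doubling the length of the sequence, and we interpolate at every stage. Large blocks are then handled at only a few evaluation points. Halving one dimension while doubling another also underlies the algorithms of Keller-Gehrig [13] and of Kinoshita and Li [14].

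### 1.3. Paper overview

Section 2 introduces two auxiliary problems. Section 3 treats $\kappa$-BM, and Section 4 treats 2-MSBM. Section 5 gives the algebraic algorithm used in both. Appendix A lists the standard routines that it calls.

## 2. Preliminaries

Consider a graph in which some edges have a color from $\{1,\dots,r\}$. The *type* of a perfect matching is the vector $b\in\mathbb Z^r$ that counts its edges of each color. The following theorem is proved in Section 5.

**Theorem 2.1.** *Fix $r\ge1$, and put $\rho=\max\{r,\omega\}$. Consider a simple graph on $m$ vertices, colored as above.*

*(a) The set of types of its perfect matchings can be computed in randomized time $\tilde O(m^\rho)$.*

*(b) For integer edge costs in $[0,\Delta]$, $\Delta\ge1$, the minimum cost of every type can be computed in randomized time $\tilde O(\Delta m^{\rho+1})$.*

A matching itself is obtained with $O(m\log m)$ further calls. For each vertex in turn, repeatedly keep a half of its incident edges that preserves the required type and cost.

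Our lower bounds start from a theorem of Abboud, Bringmann, Hermelin and Shabtay. Its proof is a reduction, so it applies to randomized algorithms.

**Theorem 2.2 ([1]).** *Assume SETH, and let $\varepsilon>0$. Subset Sum with $q$ positive integers and target $T$ cannot be solved in time $T^{1-\varepsilon}q^{O(1)}$.*

The *vector sum problem* has as input nonzero vectors $w_1,\dots,w_q\in\mathbb Z_{\ge0}^r$ and an integer target $b$ with $0\le b\le\sum_iw_i$. It asks whether some subset of the vectors sums to $b$. Its size is $W=\sum_i\|w_i\|_1$.

**Lemma 2.3.** *Assume SETH, and fix $r\ge1$ and $0<\varepsilon<1$. The vector sum problem cannot be solved in time $O(W^{r-\varepsilon})$.*

*Proof.* Take a Subset Sum instance and discard all numbers above $T$. Write the others in base $\beta=\lfloor T^{1/r}\rfloor+1$, and let $w_i$ be the vector of the $r$ digits of the $i$th number. Then $W\le qr\beta$.

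A subset sums to $T$ exactly when its vector sum $b$ satisfies $\sum_hb_h\beta^{h-1}=T$. Each $b_h$ is less than $q\beta$, and $b_1,\dots,b_{h-1}$ determine $b_h$ modulo $\beta$. Hence there are at most $q^r$ candidates for $b$. Testing those with $b\le\sum_iw_i$ in time $O(W^{r-\varepsilon})$ each would solve Subset Sum in time $T^{1-\varepsilon/r}q^{O(1)}$. ∎

## 3. The $\kappa$-fine-balance matching ($\kappa$-BM) problem with $P\ge2$

In this section we identify the indices $h\in\{1,\dots,r\}$ with the pairs $(p,a)$, where $2\le p\le P$ and $1\le a<k_p$. Since exactly $\kappa n$ controls are assigned, balance at these levels implies balance at each last level $k_p$.

### 3.1. The lower bound

The gadget below propagates one binary choice around a cycle, as do the gadgets in [10] and [15].

*Proof of Theorem 1.2(c).* We may assume $\varepsilon<1$. Take an instance of the vector sum problem.

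For each vector $w_i$, create $\kappa\|w_i\|_1$ cyclically ordered levels of the first covariate. Level $j$ of this cycle contains one treatment sample $\tau_j$, one *marked* control $c_j$, and $\kappa$ *plain* controls. The sample $\tau_j$ has distance zero to the plain controls of level $j$ and to $c_{j+1}$. All other distances are one.

Next we define the covariates $p\ge2$.

- Plain controls have the last level of each of these covariates.
- For $h=(p,a)$, exactly $\kappa w_{i,h}$ marked controls of cycle $i$ have level $a$ of covariate $p$ and the last level of the others.
- For each $p$ and $a<k_p$, exactly $b_{(p,a)}$ treatment samples have level $a$. The remaining ones have level $k_p$.

There are enough treatment samples for this because $b\le\sum_iw_i$.

Consider an assignment of distance zero, and let $\theta_j\in\{0,1\}$ indicate whether $c_j$ is used. The sample $\tau_j$ uses $\kappa-\theta_{j+1}$ plain controls. So level $j$ has $\kappa-\theta_{j+1}+\theta_j$ selected controls, and the first covariate is balanced exactly when $\theta$ is constant on every cycle. Conversely, every such choice of $\theta$ is realized by an assignment of distance zero.

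Let $I$ be the set of cycles with $\theta=1$. Level $h=(p,a)$ is balanced exactly when $\kappa\sum_{i\in I}w_{i,h}=\kappa b_h$. Hence a feasible solution of distance zero exists exactly when the vector sum instance has a solution.

The instance has $N=O(W)$ samples and is written in time $O(W^2)$. Since $r-\varepsilon>2$, Lemma 2.3 gives the claim. ∎

### 3.2. The upper bounds

*Proof of Theorem 1.2(a) and (b).* If $\ell'_{1,i}<\kappa\ell_{1,i}$ for some $i$, the instance is infeasible. Otherwise, build the following graph.

- Each control $c$ becomes a path $c_1,c'_2,c_2,\dots,c'_P,c_P$. If $c$ has level $a<k_p$ of covariate $p\ge2$, the edge $c_{p-1}c'_p$ gets color $(p,a)$.
- Each treatment sample becomes $\kappa$ vertices. They are joined to the end $c_P$ of every control path, at a cost equal to the distance.
- Each level $i$ of the first covariate gets $\ell'_{1,i}-\kappa\ell_{1,i}$ *discard* vertices. They are joined to $c_1$ for every $c\in L'_{1,i}$.

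Unspecified costs are zero. The graph has $2Pn'$ vertices.

In a perfect matching, the $P-1$ primed vertices of a control path cover all but one of its unprimed vertices. The remaining vertex is matched outside the path, so it is $c_1$ or $c_P$. If it is $c_1$, the control is discarded and none of its colored edges is used. If it is $c_P$, the control is assigned and all of its colored edges are used.

The discard vertices enforce balance of the first covariate. Thus the feasible solutions of $\kappa$-BM correspond, with equal costs, to the perfect matchings of type $b_{(p,a)}=\kappa\ell_{p,a}$. Theorem 2.1(b) gives part (b). For part (a), delete the edges whose distances exceed the caliper and apply Theorem 2.1(a). ∎

## 4. The maximum selection 2-fine-balance matching (2-MSBM) problem

With one covariate, the levels do not interact in the choice of a maximum selection. Every maximum selection takes
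$$s_i=\min\{\ell_{1,i},\lfloor\ell'_{1,i}/2\rfloor\}$$
treatment samples and $2s_i$ controls from level $i$. In particular, $s_i<\ell_{1,i}$ exactly when level $i$ is deficient.

### 4.1. Hardness for one covariate

**Lemma 4.1.** *Let $(V,E)$ be a loopless multigraph with every edge colored from $\{1,\dots,k\}$. Let $b_1,\dots,b_k$ be nonnegative integers with sum $|V|/2$, where $b_i$ is at most the number of edges of color $i$. One can construct a one-covariate 2-MSBM instance with $k$ levels, $|V|+|E|$ samples and distances in $\{0,1\}$, whose optimal value is zero exactly when the multigraph has a perfect matching of type $b$.*

*Proof.* The treatment samples are the edges, with their colors as levels. The controls are the vertices, distributed arbitrarily so that level $i$ gets $2b_i$ of them. An edge has distance zero to its two ends and distance one to every other vertex.

Here $s_i=b_i$. A maximum selection therefore consists of all the vertices and of $b_i$ edges of each color $i$. It has an assignment of distance zero exactly when the selected edges form a perfect matching. ∎

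*Proof of Theorem 1.3(a).* Take an instance of 3-Dimensional Matching [12] on disjoint sets $X,Y,Z$ of equal size, in which every element of $X$ lies in a triple. Turn each triple $(x,y,z)$ into an edge $yz$ of color $x$. Apply Lemma 4.1 with $b_x=1$ for all $x$. ∎

### 4.2. Few deficient levels

The next lemma uses the standard gadget for a vertex whose degree must be zero or two; see [4].

**Lemma 4.2.** *Partition the samples into groups. For group $i$, prescribe numbers $s_i$ and $s'_i$ of its treatment samples and controls to be selected, with $\sum_is'_i=2\sum_is_i$. Suppose that at most $k\ge1$ groups have unselected treatment samples. There is a simple graph with $O(N)$ vertices and at most $k-1$ colors whose perfect matchings of one specified type correspond, with equal costs, to the assignments for these selections.*

*Proof.* Each control becomes one vertex. Each treatment sample becomes two vertices, both joined to every control at a cost equal to the distance. In a group with unselected treatment samples, also join the two vertices of each treatment sample by an *inner* edge of cost zero. For every group, add as many discard vertices as it has unselected controls, and join them to its controls at cost zero.

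In a perfect matching, a treatment sample either uses its inner edge or receives two controls. The discard vertices force exactly $s'_i$ controls of group $i$ to be assigned. Consequently exactly $n-\sum_is_i$ inner edges are used in total.

It therefore suffices to prescribe the number of inner edges in all but one of the groups that have them. Give the inner edges of each of those groups their own color. ∎

*Proof of Theorem 1.3(b)–(d).* For (b), apply Lemma 4.2 with the levels as groups and $k=1$. No colors are needed, so a minimum cost perfect matching [6] solves the problem.

The upper bounds in (c) follow from Lemma 4.2 and Theorem 2.1.

For the lower bound in (c), take a vector sum instance of dimension $r=k-1\ge3$. For each $w_i$, form a cycle of length $2\|w_i\|_1+2$. In one of its two perfect matchings, give color $h$ to $w_{i,h}$ edges for each $h\le r$. All other edges get color $k$. Put $b_k=|V|/2-\sum_{h\le r}b_h$. The union of the cycles has a perfect matching of type $(b_1,\dots,b_k)$ exactly when the vector sum instance has a solution. Lemma 4.1 produces an instance with $O(W)$ samples in time $O(W^2)$, so Lemma 2.3 applies.

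For the equivalence in (c), Lemma 4.1 with two colors reduces exact matching to 2-MSBM. Conversely, let the graph of Lemma 4.2 have $m$ vertices and costs at most $\Delta$. Add $(m\Delta+1)m^{h-1}$ to the cost of each edge of color $h$. The new weight of a perfect matching determines both its original cost and its type. For fixed $k$ these weights are polynomially bounded, so testing for a prescribed weight reduces to exact matching [17]. Try every possible cost, and recover the matching as in Section 2.

For (d), let $K=\prod_pk_p$ and take the $K$ level intersections as groups. Enumerate the at most $(N+1)^{2K}$ choices of the numbers $s_i,s'_i$. Keep those that are 2-finely balanced and have maximum size. Apply Lemma 4.2 and Theorem 2.1(b) to each. ∎

## 5. An algebraic algorithm for colored matchings

We now prove Theorem 2.1. All computations take place in a prime field $\mathbb F$ with $|\mathbb F|>8m$, whose size is chosen at the end. We repeatedly use the Schwartz–Zippel bound: a nonzero polynomial of degree $e$ vanishes at a uniformly random point with probability at most $e/|\mathbb F|$.

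### 5.1. Extending a block Krylov sequence

The two lemmas of this subsection are forms of known facts about block Krylov sequences [21, 11, 8]. We include proofs of the forms we need.

For $B\in\mathbb F^{m\times m}$ and $V\in\mathbb F^{m\times s}$, write
$$K_d(B,V)=[\,V,\ BV,\ \dots,\ B^{d-1}V\,].$$
Call $(B,V)$ *$d$-saturated* if the column space of $K_d(B,V)$ is invariant under $B$.

**Lemma 5.1.** *Let $B$ be arbitrary, let $sd\ge m$, and let $V$ be uniformly random. Then $(B,V)$ is $d$-saturated with probability at least $1-m/|\mathbb F|$.*

*Proof.* Let $\nu$ be the maximum rank of $K_d(B,V)$ as $V$ ranges over the algebraic closure of $\mathbb F$. A minor of order $\nu$ has degree at most $m$ in the entries of $V$. So a random $V$ attains rank $\nu$ with the stated probability. We show that every such $V=[v_1,\dots,v_s]$ is $d$-saturated.

Suppose not. Then some $B^dv_i$ lies outside the column space. Also $\nu<m\le sd$, so there is a relation
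$$\sum_lf_l(B)v_l=0$$
with all $\deg f_l<d$ and some $f_j\ne0$. Let $e=\deg f_j$. The vector $w=f_j(B)B^{d-e}v_i$ is a nonzero multiple of $B^dv_i$ plus a vector in the column space. Hence $w$ lies outside that space.

Form $V_\epsilon$ by adding $\epsilon B^{d-e}v_i$ to column $j$ of $V$. Applied to $V_\epsilon$, the left side of the relation equals $\epsilon w$. For $\epsilon\ne0$, therefore,
$$\operatorname{rank}K_d(B,V_\epsilon)=\operatorname{rank}[\,K_d(B,V_\epsilon),\ w\,].$$
The right side equals $\nu+1$ at $\epsilon=0$, so it is at least $\nu+1$ for all but finitely many $\epsilon$. This contradicts the maximality of $\nu$. ∎

**Lemma 5.2.** *Let $U,V\in\mathbb F^{m\times s}$, and suppose that $(B,V)$ and $(B^{\mathsf T},U)$ are $d$-saturated. Put $H_j=U^{\mathsf T}B^jV$. Given only $H_0,\dots,H_{2d}$, one can compute $H_0,\dots,H_{4d}$ in $\tilde O(s^\omega d)$ field operations.*

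*Proof.* Let $H(t)=\sum_{j\ge0}H_jt^j$. Saturation gives $s\times s$ matrices $Z_j$ with $B^dV=\sum_{j<d}B^jVZ_j$. Put
$$D(t)=I-\sum_{j<d}Z_jt^{d-j}.$$
Then $D(0)=I$, and $C=HD$ is a polynomial matrix of degree less than $d$. In the same way, saturation on the other side gives $\tilde DH=\tilde C$, with $\tilde D(0)=I$ and both degrees at most $d$.

Using Fact A.3, compute a minimal basis of the module of pairs $(f,g)\in\mathbb F[t]^s\times\mathbb F[t]^s$ that satisfy
$$Hf\equiv g\pmod{t^{2d+1}}.$$
If such a pair has degree at most $d$, then $\tilde Cf-\tilde Dg$ has degree at most $2d$ and is divisible by $t^{2d+1}$. It is therefore zero, and $Hf=g$ holds exactly.

Each column of $D$, paired with the corresponding column of $C$, is a member of the module of degree at most $d$. By minimality, it is a polynomial combination of basis members of degree at most $d$. Since $D(0)=I$, the vectors $f(0)$ of those basis members span $\mathbb F^s$.

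Choose $s$ of them whose vectors $f(0)$ are independent. They form matrices $D',C'$ with $HD'=C'$ and $D'(0)$ invertible. Expand $C'(D')^{-1}$ modulo $t^{4d+1}$. Every step takes $\tilde O(s^\omega d)$ operations. ∎

### 5.2. Computing the Pfaffian

We may assume that $m\ge2$ is even. Introduce a variable $x_e$ for each edge and a variable $y_h$ for each color. Let $c(e)$ be the color of $e$, with $c(e)=0$ and $y_0=1$ for uncolored edges.

The Tutte matrix $M(x,y)$ is skew-symmetric. For an edge $e=\{i,j\}$ with $i<j$, its $(i,j)$ entry is $x_ey_{c(e)}$. Its Pfaffian is
$$\Phi(x,y)=\sum_{\mathcal M}\pm\,y^{\operatorname{type}(\mathcal M)}\prod_{e\in\mathcal M}x_e,\tag{1}$$
where $\mathcal M$ ranges over the perfect matchings, and $\det M=\Phi^2$. In this subsection we assume that a perfect matching exists. Write
$$\Phi=y^\mu\,G,$$
where no $y_h$ divides $G$.

Let $\Phi_{ij}$ be the Pfaffian obtained by deleting rows and columns $i$ and $j$. The formula for the inverse of a skew-symmetric matrix gives, for vectors of variables $u,v$,
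$$u^{\mathsf T}M^{-1}v=\frac{R}{y^\mu G},\qquad R=\sum_{i\ne j}\pm\,u_iv_j\Phi_{ij}.\tag{2}$$
The next lemma shows that $G$ survives in the denominator of (2) when $y$ is restricted to a line through a random point.

**Lemma 5.3.** *Fix $a\in\mathbb F^r$ with $a_r=1$. Choose $x,u,v$ and $\eta\in\mathbb F^r$ independently and uniformly, and substitute $y=\eta+ta$. With probability $1-O(m^2/|\mathbb F|)$, the polynomials $G$ and $Ry_1\cdots y_r$ become coprime in $\mathbb F[t]$.*

*Proof.* First treat all arguments as variables, and let $g$ be an irreducible factor of $G$. Suppose that $g$ involves no $x_e$. Then it divides the coefficient of each $x$-monomial in (1). These coefficients are monomials in $y$, which contradicts the definition of $G$.

So $g$ involves some $x_e$, with $e=\{i,j\}$. Then $\Phi$ involves $x_e$ too, and hence $\Phi_{ij}\ne0$. Since $\Phi_{ij}$ is free of $x_e$, it is not divisible by $g$. By (2), $g$ does not divide $R$. Thus $G$ and $Ry_1\cdots y_r$ are coprime.

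The substitution $y=\eta+ta$ is a ring isomorphism from $\mathbb F[x,u,v,y,t]$ to $\mathbb F[x,u,v,\eta,t]$, so it preserves coprimality. If the image of $G$ is free of $t$, it specializes to a nonzero constant except with probability $O(m/|\mathbb F|)$. Otherwise, the resultant of the two images with respect to $t$ is a nonzero polynomial of degree $O(m^2)$ in $x,u,v,\eta$. It belongs to the ideal generated by the two images. Wherever it does not vanish, their specializations are coprime. ∎

**Proposition 5.4.** *For uniformly random $x$ and $\eta$, the polynomial $\Phi(x,y)/\Phi(x,\eta)\in\mathbb F[y]$ can be computed in $\tilde O(m^\rho)$ field operations. The failure probability, over $x$, $\eta$ and the internal choices, is $O(m^{r+1}/|\mathbb F|)$.*

*Proof.* Let $m'$ be the power of two with $m\le m'<2m$. For $\alpha\in\mathbb F^{r-1}$, put $\bar\alpha=(\alpha,1)$. All evaluation points will lie in the grid
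$$\mathcal A=\{0,\dots,4m'\}^{r-1},$$
which is a single point if $r=1$.

Write $M_\eta=M(x,\eta)$. When this matrix is invertible, define $B(\alpha)$ by
$$M(x,\eta+t\bar\alpha)=M_\eta\,(I-tB(\alpha)).$$
Since $M$ is affine in $y$, the entries of $B(\alpha)$ are affine in $\alpha$.

Choose $U,V\in\mathbb F^{m\times m'}$ uniformly. Let $U_s,V_s$ be their first $s$ columns, and put $u=U_1$ and $v=V_1$. For $s=m',m'/2,\dots,1$, define
$$H^{(s)}_j(\alpha)=U_s^{\mathsf T}B(\alpha)^jM_\eta^{-1}V_s.$$
The entries of this matrix are polynomials of degree at most $j$ in $\alpha$.

We assume the following three events.

1. $M_\eta$ is invertible, and the coordinates of $\eta$ are distinct and nonzero.
2. For every $s$ and every $\alpha\in\mathcal A$, the pairs $(B(\alpha),M_\eta^{-1}V_s)$ and $(B(\alpha)^{\mathsf T},U_s)$ are $(m'/s)$-saturated.
3. For every $\alpha\in\mathcal A$, the conclusion of Lemma 5.3 holds with $a=\bar\alpha$.

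Event 1 fails with probability $O(m/|\mathbb F|)$. Given $x$ and $\eta$ that satisfy it, $M_\eta^{-1}V_s$ is uniform, so Lemma 5.1 applies to event 2. Since $|\mathcal A|=O(m^{r-1})$, a union bound gives the claimed failure probability.

*Step 1: halving the block size.* At block size $s$, with $d=m'/s$, we maintain the polynomial matrices
$$H^{(s)}_0,\dots,H^{(s)}_{2d}.$$
For $s=m'$ we have $d=1$, and a constant number of matrix operations computes them in time $\tilde O(m^\omega)$.

To pass from $s$ to $s/2$, do the following.

- Evaluate the known matrices on the grid $\{0,\dots,4d\}^{r-1}$.
- At each grid point, use Lemma 5.2 to extend the sequence to index $4d$.
- Interpolate to obtain $H^{(s)}_j$ for $j\le4d$. This is valid because its degree is at most $4d$.
- Keep the leading $(s/2)\times(s/2)$ blocks. They are the matrices $H^{(s/2)}_j$ for $j\le4d$, as required.

There are $O(s^2d)$ scalar polynomials, so evaluation and interpolation cost $\tilde O(s^2d^r)$. The $O(d^{r-1})$ extensions cost $\tilde O(s^\omega d^r)$ in total. Now
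$$s^\omega d^r\le(sd)^\rho=(m')^\rho,$$
and there are $\log_2m'$ stages. Hence Step 1 costs $\tilde O(m^\rho)$.

*Step 2: recovering $G$ on each line.* Evaluate the scalars $H^{(1)}_0,\dots,H^{(1)}_{2m'}$ on $\mathcal A$. At a point $\alpha$, they are the first $2m'+1$ Taylor coefficients of
$$u^{\mathsf T}M(x,\eta+t\bar\alpha)^{-1}v.$$
By (2), this rational function has numerator and denominator of degree at most $m/2$. Rational reconstruction gives its reduced denominator.

By event 3, this denominator is $G(x,\eta+t\bar\alpha)$ times a divisor of
$$\Pi(t)=\prod_{h=1}^r(\eta_h+t\bar\alpha_h)^m,$$
and $G(x,\eta+t\bar\alpha)$ is coprime to $\Pi$. Divide the denominator by its greatest common divisor with $\Pi$, and scale the constant term to one. The result is
$$G(x,\eta+t\bar\alpha)/G(x,\eta).\tag{3}$$
This takes $\tilde O(m)$ operations per line, and $\tilde O(m^r)$ in total.

*Step 3: interpolating $G$.* Let $g_j$ be the homogeneous part of degree $j$ of $G(x,\eta+y)/G(x,\eta)$. The coefficient of $t^j$ in (3) is $g_j(\alpha,1)$. Interpolation on $\mathcal A$ gives this polynomial in $\alpha$, and homogenization gives $g_j$. Summing over $j\le m/2$ and translating by $-\eta$ gives $G(x,y)/G(x,\eta)$. The cost is $\tilde O(m^r)$.

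*Step 4: recovering $\mu$.* Take $\alpha=(1,\dots,1)$. One determinant and one characteristic polynomial give
$$\det M(x,\eta+t\bar\alpha)=G(x,\eta+t\bar\alpha)^2\prod_{h=1}^r(\eta_h+t)^{2\mu_h}.$$
By events 1 and 3, the root $-\eta_h$ has multiplicity exactly $2\mu_h$. We thus obtain $\mu$ in $\tilde O(m^\omega)$ operations.

The algorithm returns $(y^\mu/\eta^\mu)\,G(x,y)/G(x,\eta)$, which equals $\Phi(x,y)/\Phi(x,\eta)$. ∎

### 5.3. Types and costs

*Proof of Theorem 2.1.* Take a prime field of size $\Theta(\Delta m^{r+2})$, with a sufficiently large constant and with $\Delta=1$ in part (a). Field operations then take polylogarithmic time.

Choose $x$ and $\eta$ uniformly. If $M(x,\eta)$ is singular, report that there is no perfect matching. This always happens when there is none, and otherwise it happens with probability $O(m/|\mathbb F|)$.

For (a), apply Proposition 5.4 and return the exponents of the monomials that have nonzero coefficients. By (1), the coefficient of $y^b$ in $\Phi$ is a nonzero polynomial in $x$ exactly when type $b$ occurs. There are $O(m^r)$ such polynomials, each of degree $m/2$. The total failure probability is $O(m^{r+1}/|\mathbb F|)$.

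For (b), let $\delta_e$ be the cost of edge $e$. Put $x^{(z)}_e=x_ez^{\delta_e}$ and
$$\Psi(z,y)=\Phi(x^{(z)},y).$$
This polynomial has degree at most $m\Delta/2$ in $z$. For each fixed $z\ne0$, the vector $x^{(z)}$ is uniform. We may therefore apply Proposition 5.4 at $z=1,\dots,m\Delta+1$, using the same $\eta$ each time. It returns $\Psi(z,y)/\Psi(z,\eta)$ at these values of $z$.

At the same values, compute $\det M(x^{(z)},\eta)=\Psi(z,\eta)^2$, and interpolate in $z$. Remove the largest power of $z$ that divides the result, scale the constant term to one, and take the power series square root. Restoring half of the removed power gives $\lambda\Psi(z,\eta)$ for some constant $\lambda\ne0$. Multiplying by the earlier outputs and interpolating in $z$ now gives $\lambda\Psi(z,y)$.

The coefficient of $z^\gamma y^b$ in $\Psi$ is a nonzero polynomial in $x$ exactly when some perfect matching has cost $\gamma$ and type $b$. For each $b$, return the least $\gamma$ with a nonzero coefficient. A union bound over all calls and coefficients bounds the failure probability by $O(\Delta m^{r+2}/|\mathbb F|)$. The $O(m\Delta)$ calls dominate the running time, which is $\tilde O(\Delta m^{\rho+1})$. ∎

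## Appendix A. Algebraic routines

All bounds count operations in the prime field $\mathbb F$.

**Fact A.1 ([7]).** For univariate polynomials of degree $O(d)$, multiplication, division, greatest common divisors, translation of the variable, and evaluation and interpolation at $O(d)$ points take $\tilde O(d)$ operations. In odd characteristic, so does the square root of a series with constant term one, to order $O(d)$. The same bound holds for recovering a reduced rational function with numerator and denominator of degree at most $d$ from $2d+1$ Taylor coefficients. For a fixed number $j$ of variables, working one variable at a time gives translation, and evaluation and interpolation on a grid of side $O(d)$, in $\tilde O(d^j)$ operations.

**Fact A.2 ([7, 13]).** The inverse, determinant, characteristic polynomial and a column basis of an $s\times s$ matrix can be computed in $\tilde O(s^\omega)$ operations. Two $s\times s$ matrix series can be multiplied modulo $t^d$ in $\tilde O(s^\omega d)$ operations. Newton iteration inverts a matrix series with invertible constant term within the same bound.

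**Fact A.3 ([8]).** Given $F\in\mathbb F[t]^{s\times2s}$ modulo $t^\sigma$, one can compute in $\tilde O(s^\omega\sigma)$ operations a minimal basis of the module
$$\{w\in\mathbb F[t]^{2s}:Fw\equiv0\pmod{t^\sigma}\}.$$
The basis has $2s$ members. For every $d$, each member of the module of degree at most $d$ is a polynomial combination of basis members of degree at most $d$.
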